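# Segmented Regression Along an Unknown Direction: The Optimal Rate of Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed design segmented regression when the variable that defines the segments is not known. The function $f$ has $k$ linear pieces, separated by thresholds on an unknown linear combination of the $d$ covariates. Exhaustive search achieves mean-squared error $\widetilde O(kd/n)$, in time exponential in $d$.

We determine the best dependence on $n$ that is possible in polynomial time. We give an algorithm with running time $\widetilde O(n\,d^{O(k)})$ and error $\widetilde O(d^{O(k)}/\sqrt n)$. It works for every design, and it needs no margin, continuity, or separation between the pieces. Conversely, under the Learning with Errors assumption, no polynomial time algorithm has error $\mathrm{poly}(d)\,n^{-1/2-\gamma}$ for any $\gamma>0$, even with two pieces and Gaussian noise.

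## 1 Introduction

In *segmented regression*, the data fall into a few regimes, and the response is a different linear function of the covariates in each regime. An estimator has to find the regimes as well as the coefficients. The classical version of the problem assumes that the regimes are intervals of one known covariate, such as time. The samples can then be sorted, and dynamic programming finds the least squares fit in quadratic time [BP98]. Its mean-squared error (MSE) decays like $1/n$, up to a logarithm.

Acharya, Diakonikolas, Li, and Schmidt [ADLS16] asked how much statistical accuracy should be traded for speed in this problem. They gave a nearly-linear time algorithm whose error decays like $1/\sqrt n$. Their algorithm, like the dynamic program, depends on knowing the order of the samples.

In many applications that order is the main unknown. The effect of a treatment may change with a risk score, and an economy may switch regimes with an index of many factors. The regimes are then intervals of $\langle \mathbf w,\mathbf x\rangle$ for an unknown vector $\mathbf w$. Statisticians call this *change-plane* or *threshold* regression [SL07, LLSS21, LLJK21, KCS+22]. The unknown direction costs almost nothing statistically. Computationally it is a serious obstacle, since the samples can be ordered in $n^{\Theta(d)}$ ways.

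We show that here the tradeoff between time and samples is unavoidable, and we find its exponent. For every fixed number of pieces, the rate $1/\sqrt n$ is achievable in time nearly linear in $n$ and polynomial in $d$. Under a standard cryptographic assumption, no polynomial time algorithm improves the exponent $1/2$.

The two results have a common explanation. The first moment of the residuals can be computationally useless, but the first two moments together always show how to improve the fit. A residual of size $\rho$ changes second moments by $\rho^2$, and so it can be detected when $\rho^2\gtrsim 1/\sqrt n$.

## 2 Preliminaries

We are given arbitrary points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$ and responses
$$y_i=f(\mathbf x_i)+\epsilon_i. \tag{1}$$
The $\epsilon_i$ are independent, centered, and sub-Gaussian with variance proxy $\sigma^2$. They have a common variance $\nu^2$. Neither $\nu^2$ nor the distributions of the $\epsilon_i$ are known. Throughout, $d,k,n\ge2$.

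**Definition 1.** A function $f:\mathbb R^d\to\mathbb R$ is *$k$-piecewise linear* if there are a vector $\mathbf w$, a partition of $\mathbb R$ into intervals $I_1,\dots,I_k$, and vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$ such that $f(\mathbf x)=\langle\boldsymbol\theta_p,\mathbf x\rangle$ whenever $\langle\mathbf w,\mathbf x\rangle\in I_p$.

The model of [ADLS16] is the case where $\mathbf w$ is a known coordinate vector. Adding monomials to the covariates covers intercepts, polynomial pieces, and polynomial boundaries.

An estimator outputs fitted values $\widehat f_1,\dots,\widehat f_n$, which need not come from a piecewise linear function. Its error is
$$\mathrm{MSE}(\widehat f)=\frac1n\sum_{i=1}^n\big(\widehat f_i-f(\mathbf x_i)\big)^2 .$$
Our algorithm receives $k$, $\sigma$, a failure probability $\delta$, and a bound $B\ge\sigma$ on $\max_i|f(\mathbf x_i)|$. The guarantees depend on $B$ only through
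$$\Lambda=\Big\lceil\ln\frac{nB}{\sigma\delta}\Big\rceil+2 .$$
We place no bound on $\mathbf w$, on the $\boldsymbol\theta_p$, or on the $\mathbf x_i$. We write $b$ for the largest bit length among $\sigma$, $B$, and the coordinates of the $\mathbf x_i$.

For a nonempty set $G\subseteq[n]$, the symbols $\mathbb E_G$ and $\mathrm{Cov}_G$ denote the mean and covariance over a uniformly random index in $G$. They do not average over the noise.

### 2.1 Our Contributions

Our first result is an algorithm.

**Theorem 2** (informal statement of Theorems 9 and 10). *There is an algorithm* ScaleDescent *that runs in time $n\cdot d^{O(k)}\,\mathrm{poly}(b,\Lambda)$ and, with probability at least $1-\delta$, achieves*
$$\mathrm{MSE}(\widehat f)\le d^{O(k)}\Lambda^5\,\frac{\sigma^2}{\sqrt n}.$$

The algorithm never searches for $\mathbf w$. For each point it keeps a fitted value and a *scale*, which is its current guess for the size of the error there. In each step it takes a block of points with the same scale and builds a short list of test functions on that block. If a test correlates with the residuals, it corrects the fitted values. If a test correlates with the squared residuals, it raises some scales and lowers others. Otherwise it lowers the scale of the whole block. Our main structural result, Lemma 8, shows that the last move is safe: a residual that passes all the tests is small.

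Our second result shows that the exponent of $n$ is optimal.

**Theorem 3** (informal statement of Theorem 15). *Assume that Learning with Errors (LWE) is hard for polynomial time algorithms. Then for all constants $C,\gamma>0$, no polynomial time estimator achieves $\mathrm{MSE}\le \sigma^2d^C n^{-1/2-\gamma}$, even for $k=2$ and Gaussian noise. If the noise variances are allowed to differ, none achieves $\mathrm{MSE}\le\sigma^2d^Cn^{-\gamma}$.*

Thus, for fixed $k$ and up to polynomial factors in $d$, error $\varepsilon$ takes about $1/\varepsilon$ samples with unlimited time and about $1/\varepsilon^2$ samples in polynomial time. The second part of Theorem 3 shows that the common variance assumption cannot be dropped.

We do not determine the optimal exponent of $d$, and ours is too large for the algorithm to be practical as written.

### 2.2 Comparison to prior work

**Known partition variables.** The merging algorithm of [ADLS16] was extended to rectangular partitions on a constant number of known coordinates in [DLV20]. Dyadic CART is fast and nearly minimax for piecewise polynomials on low-dimensional grids [CG21]. These methods need the partition variables as input.

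**Change-plane regression.** The statistical literature gives rates and limit laws under regularity conditions on the design. The estimators are computed by smoothing a nonconvex objective [SL07], by mixed integer programming [LLSS21], or by iterating between the direction and the thresholds [LLJK21]. We know of no published algorithm with polynomial running time and a polynomial rate for arbitrary designs. Kernel methods handle related Lipschitz piecewise linear classes under arbitrary distributions, but take time exponential in $1/\varepsilon$ [GKKT17].

**Learning halfspaces.** With two constant pieces, our problem is essentially that of learning a halfspace with random noise. This was solved by Blum, Frieze, Kannan, and Vempala [BFKV98]. We follow [DKT21, DTK23] in using Forster transforms to avoid margin assumptions.

Two facts indicate the limits of Theorem 2. First, the hard instance of Tiegel [Tie24] is a function of one direction with $O(k)$ constant pieces. Statistical query algorithms need accuracy $d^{-\Omega(k)}$ or exponentially many queries to learn it, which is evidence that our exponent $O(k)$ has the right order. Second, allowing two crossing boundaries would include intersections of two halfspaces, for which only subexponential algorithms are known [APS26].

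**Techniques.** Improving a predictor on its level sets is the idea behind boosting with branching programs [MM02, Kal04] and multicalibration [GHK+23], including its version for higher moments [JLP+21]. Clearing denominators to turn rational functions into polynomials with the same signs goes back to [BRS95]. The new step in our upper bound is Lemma 8.

Our lower bound uses the passage from LWE to continuous samples [BRST21, GVV22], a monomial embedding as in [DKMR22, Tie24], and a conversion of bits into Gaussians in the spirit of [BBH18]. These reductions naturally produce periodic functions, which have many pieces. We draw a fresh frequency for every sample, so that the regression function becomes a single narrow bump.

### 2.3 Agnostic guarantees

We also treat the case where $f$ is an arbitrary function bounded by $B$ on the design. Let $\mathrm{OPT}_k$ be the smallest MSE of a $k$-piecewise linear function that obeys the same bound. In Section 7 we show that Theorem 2 remains true with $\sigma^2/\sqrt n$ replaced by $\sigma^2/\sqrt n+\mathrm{OPT}_k$.

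### 2.4 Mathematical Preliminaries

**Tail bounds.** We use Hoeffding's and Bernstein's inequalities in the following form (see [Ver18]).

**Fact 4.** *Fix $\mathbf a\in\mathbb R^n$, a subspace $U\subseteq\mathbb R^n$, and $t\ge1$. Each of the following holds with probability at least $1-2e^{-t}$:*

- $|\langle\mathbf a,\boldsymbol\epsilon\rangle|\le O(\sigma\sqrt t)\,\|\mathbf a\|$;
- $|\sum_ia_i(\epsilon_i^2-\nu^2)|\le O(\sigma^2t)\,\|\mathbf a\|$;
- *the projection of $\boldsymbol\epsilon$ onto $U$ has norm $O(\sigma\sqrt{\dim U+t})$.*

**Forster transforms.** The following is Theorem 1.5 of [DTK23] with accuracy $1/2$.

**Fact 5.** *There is a randomized polynomial time algorithm that, given nonzero points in $\mathbb Q^D$, with high probability returns one of the following:*

- *an invertible matrix $\mathbf M$ such that the unit vectors $\mathbf M\boldsymbol\phi/\|\mathbf M\boldsymbol\phi\|$, over the given points $\boldsymbol\phi$, have second moment matrix at least $\mathbf I/(2D)$;*
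- *a proper subspace $U$ that contains more than a $\dim U/D$ fraction of the points.*

Repeated points are allowed, since the copies can be rescaled. Either output can be verified, so repetition reduces the failure probability. Subsampling makes the running time linear in the number of points.

**Corollary 6.** *Given nonzero vectors $\boldsymbol\phi_i\in\mathbb Q^D$ for $i\in S$, with $b'$-bit entries, we can compute the following in time $|S|\,\mathrm{poly}(D,b',\log(n/\delta'))$, with probability at least $1-\delta'$: a subspace $U$ of some dimension $r$, and an invertible linear map $\mathbf M:U\to\mathbb R^r$, such that the set $G=\{i\in S:\boldsymbol\phi_i\in U\}$ and the unit vectors $\mathbf z_i=\mathbf M\boldsymbol\phi_i/\|\mathbf M\boldsymbol\phi_i\|$ satisfy*
$$|G|\ge\frac{|S|}{4D}\qquad\text{and}\qquad \mathbb E_G\langle\mathbf v,\mathbf z\rangle^2\ge\frac{\|\mathbf v\|^2}{4D}\quad\text{for all }\mathbf v\in\mathbb R^r. \tag{2}$$

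*Proof.* Sample $\mathrm{poly}(D)\log(2/\delta')$ indices from $S$ with replacement. Apply Fact 5 to the sample, and recurse on the subspace whenever one is returned. This gives a subspace $U$ that contains at least an $r/D$ fraction of the sample, and a map $\mathbf M$ under which those points have second moment at least $\mathbf I/(2r)$.

For a unit vector $\mathbf v$, let $g(\boldsymbol\phi)=\langle\mathbf v,\mathbf M\boldsymbol\phi\rangle^2/\|\mathbf M\boldsymbol\phi\|^2$ on $U$, and let $g=0$ off $U$. Then $0\le g\le1$, and the sample mean of $g$ is at least $1/(2D)$.

Each set $\{g>t\}$ is defined by two quadratic inequalities. Such sets form a family of VC dimension $O(D^2)$. By the VC theorem, with probability $1-\delta'/2$ the sample estimates the density in $S$ of every such set to within $1/(4D)$. Integrating over $t\in[0,1]$ gives $\mathbb E_S\,g\ge1/(4D)$ for every unit $\mathbf v$. Both claims follow, because $g\le 1$ and $g$ vanishes outside $G$. ∎

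## 3 Finding the least squares estimator via exhaustive search

We first record the benchmark for algorithms with unlimited time. The argument is standard.

**Theorem 7.** *The least squares fit $f^{\mathrm{LS}}$ over all $k$-piecewise linear functions can be computed with $n^{O(kd)}$ linear regressions. With probability at least $1-\delta$, it satisfies*
$$\mathrm{MSE}(f^{\mathrm{LS}})\le O\Big(\sigma^2\,\frac{kd\log n+\log(1/\delta)}{n}\Big).$$

*Proof.* Halfspaces cut out at most $(n+1)^{d+1}$ subsets of the design, and these can be enumerated. So there are at most $(n+1)^{k(d+1)}$ partitions to try.

Optimality gives $\|f^{\mathrm{LS}}-f\|^2\le2\langle\boldsymbol\epsilon,f^{\mathrm{LS}}-f\rangle$. For each partition, $f^{\mathrm{LS}}-f$ lies in a fixed subspace of dimension at most $kd+1$. The claim follows from Fact 4 and a union bound over the partitions. ∎

## 4 Detecting a residual from two moments

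Set
$$D=\binom{d+4k+1}{4k}=d^{O(k)},\qquad P=288\,kD^3 .$$
Suppose that each index $i$ in a set $S$ has a rational fitted value $m_i$. The procedure $\mathrm{Tests}(S,m)$ does the following.

1. Let $\boldsymbol\phi_i\in\mathbb Q^D$ list all monomials of degree at most $4k$ in $(\mathbf x_i,m_i)$. It is nonzero, because it includes the constant monomial.
2. Apply Corollary 6 to obtain a block $G\subseteq S$ and unit vectors $\mathbf z_i$.
3. For each monomial of degree one or two in the coordinates of $\mathbf z$, round its values on $G$ to multiples of $1/P$ in $[-1,1]$, with error at most $1/P$.
4. Return $G$ and the family $\mathcal H$ consisting of these rounded functions and their negatives.

We have $|\mathcal H|\le4D^2$. The procedure does not look at the responses.

**Lemma 8.** *Let $f$ be $k$-piecewise linear, and suppose that (2) holds. Let $e_i=f(\mathbf x_i)-m_i$ and $\kappa=\mathbb E_G\,e^2$. Then some $h\in\mathcal H$ satisfies*
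$$\mathbb E_G[he]\ge\frac{2\sqrt\kappa}{P}\qquad\text{or}\qquad\mathrm{Cov}_G(h,e^2)\ge\frac{2\kappa}{P}.$$

*Proof.* We may assume that $\kappa>0$. The plan is to map the residual of each piece to a unit vector in the plane. We then combine these vectors with weights in which the correct piece outweighs all the others together.

*Linear functions.* Call a function on $G$ *linear* if it has the form $i\mapsto\langle\mathbf v,\mathbf z_i\rangle$. Let $c_i=1/\|\mathbf M\boldsymbol\phi_i\|$. We need three properties.

- (L1) If $q$ is a polynomial of degree at most $4k$, then $c_i\,q(\mathbf x_i,m_i)$ is linear. This holds because $c_i\boldsymbol\phi_i=\mathbf M^{-1}\mathbf z_i$.
- (L2) A linear function bounded by $1$ in absolute value has $\|\mathbf v\|^2\le4D$ by (2). Hence $\|\mathbf v\|_1\le2D$.
- (L3) A linear function that takes the value $1$ somewhere has $\|\mathbf v\|\ge1$. By (2), its mean square is at least $1/(4D)$.

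*The weights.* Number the pieces from left to right. Since the design is finite, we can choose thresholds $t_1<\dots<t_{k-1}$ that induce the true assignment of points to pieces and differ from every $\langle\mathbf w,\mathbf x_i\rangle$. Let $u_p=\langle\mathbf w,\mathbf x\rangle-t_p$. With the convention $1/u_0=1/u_k=0$, define
$$r_p=\frac1{u_{p-1}}-\frac1{u_p},\qquad p=1,\dots,k .$$
Let $j=j(i)$ be the piece that contains $\mathbf x_i$. At this point,
$$u_1>\dots>u_{j-1}>0>u_j>\dots>u_{k-1}.$$
Therefore $r_j>0$, and $r_p<0$ for all $p\ne j$. The sum of the $r_p$ telescopes to zero, so $r_j=\sum_{p\ne j}|r_p|$.

Let $a_p=\langle\boldsymbol\theta_p,\mathbf x\rangle-m$ be the residual of piece $p$, so that $e=a_j$. For $a\in\mathbb R$, define the unit vector
$$V(a)=\frac{(a^2-\kappa,\ 2a\sqrt\kappa)}{a^2+\kappa}\in\mathbb R^2 .$$
The polynomial
$$Q=\prod_{p=1}^{k-1}u_p^2\cdot\prod_{p=1}^k(a_p^2+\kappa)$$
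is positive on $G$ and clears all denominators. That is, $Qr_p$ and both coordinates of $Qr_pV(a_p)$ are polynomials of degree at most $4k$ in $(\mathbf x,m)$.

Define $\omega_p=c\,Q\,r_p/Z$, where $Z>0$ is the maximum of $c\,Q\,r_j$ over $G$. At every point of $G$,
$$0<\omega_j\le1,\qquad -1\le\omega_p<0\ \ (p\ne j),\qquad\sum_{p\ne j}|\omega_p|=\omega_j. \tag{3}$$
By (L1), each $\omega_p$ and each coordinate of $\omega_pV(a_p)$ is linear. All of them are bounded by $1$.

For some fixed $p^*$, the function $\omega_{p^*}$ takes the value $1$. Since $\omega_j\ge|\omega_{p^*}|$ at every point, (L3) gives
$$\mathbb E_G\,\omega_j^2\ge\frac1{4D}. \tag{4}$$

*The test.* Define
$$Y=(Y_1,Y_2)=\sum_{p=1}^k(\omega_p+\omega_p^2)\,V(a_p).$$
For $p\ne j$, (3) gives $|\omega_p+\omega_p^2|\le|\omega_p|$. Since the $V(a_p)$ are unit vectors and $a_j=e$,
$$\langle Y,V(e)\rangle\ \ge\ \omega_j+\omega_j^2-\sum_{p\ne j}|\omega_p|\ =\ \omega_j^2 .$$
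Multiply this by $e^2+\kappa\ge\kappa$ and average over $G$. Using (4) and $\kappa=\mathbb E_Ge^2$, we obtain
$$\mathrm{Cov}_G(Y_1,e^2)+2\sqrt\kappa\;\mathbb E_G[Y_2e]\ \ge\ \frac{\kappa}{4D}. \tag{5}$$

Write $Y=\sum_p(1+\omega_p)\cdot\omega_pV(a_p)$. By (L2), each of $Y_1$ and $Y_2$ is a combination of monomials of degree one or two in $\mathbf z$. The absolute values of the coefficients sum to at most $k(2D+4D^2)\le6kD^2$.

Suppose that every such monomial $h$ had both $|\mathrm{Cov}_G(h,e^2)|<4\kappa/P$ and $|\mathbb E_G[he]|<4\sqrt\kappa/P$. Then the left side of (5) would be less than $72kD^2\kappa/P=\kappa/(4D)$, a contradiction. So some monomial violates one of the two bounds. Rounding it changes the covariance by at most $2\kappa/P$ and the mean by at most $\sqrt\kappa/P$. Choosing its sign completes the proof. ∎

## 5 A variance-free descent algorithm

The covariance in Lemma 8 does not change when a constant is added to $e^2$. We can therefore estimate it from noisy residuals without knowing $\nu^2$.

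### 5.1 The algorithm

For a sufficiently large absolute constant $C_0$, set
$$\eta=\frac1{1024P^2},\qquad\beta=\frac{\eta}{128D\Lambda},\qquad T=\frac{4\Lambda}{\eta\beta},\qquad W=\lceil C_0\Lambda T\ln(9D^2)\rceil .$$
The algorithm works in phases. Each phase fits at least half of the set $A$ of remaining points. Its target scale $\rho_0$ is the smallest number of the form $2^j\sigma$, with $j\in\mathbb Z$, such that
$$\rho_0^2\ \ge\ (48P)^2\,\frac{\sigma^2W}{\sqrt{\beta|A|}}. \tag{6}$$
Each point $i\in A$ has a fitted value $m_i$, an integer *level* $\ell_i$, and the scale $\rho_i=\rho_0(1+\eta)^{\ell_i}$.

**Algorithm ScaleDescent.** Start with $A=[n]$. While $A$ is nonempty, run the following phase.

1. Compute $\rho_0$. For all $i\in A$, set $m_i=0$ and let $\ell_i$ be the least nonnegative integer with $\rho_i\ge B$.
2. While more than half of the points of $A$ have positive level, perform one *step*:
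   - Let $S\subseteq A$ be the set of points at the most common positive level, and let $\rho$ be their scale.
   - Compute $(G,\mathcal H)=\mathrm{Tests}(S,m)$, with fresh randomness and $\delta'=\delta/(4\Lambda T)$.
   - For each $h\in\mathcal H$, compute the following to within $1/(48P)$:
   $$\widehat\mu_h=\mathbb E_G[h\,(y-m)]/\rho,\qquad\widehat c_h=\mathrm{Cov}_G\big(h,(y-m)^2\big)/\rho^2 .$$
   - Apply the first of these rules whose condition holds, to all $i\in G$.
     - **Fit.** If $\max_h\widehat\mu_h\ge1/(2P)$, take a maximizer $h$ and add $\rho h_i/(4P)$ to $m_i$.
     - **Split.** If $\max_h\widehat c_h\ge1/(2P)$, take a maximizer $h$ and add to $\ell_i$ the integer nearest to $8P(h_i-\mathbb E_Gh)$.
     - **Shrink.** Otherwise, subtract $1$ from $\ell_i$.
3. For each $i\in A$ with $\ell_i\le0$, output $\widehat f_i=m_i$ and remove $i$ from $A$.

Ties are broken by a fixed rule. If a phase has not ended after $T$ steps, or if Tests returns no block, the algorithm stops and outputs the zero vector.

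### 5.2 Runtime of ScaleDescent

**Theorem 9.** ScaleDescent *runs in time $n\cdot d^{O(k)}\,\mathrm{poly}(b,\Lambda)$.*

*Proof.* There are at most $\log_2n+1\le2\Lambda$ phases, each with at most $T=D^{O(1)}\Lambda^2$ steps.

A level starts at $O(\Lambda/\eta)$ and changes by at most $16P$ per step. Each $m_i$ is a sum of at most $T$ terms $\rho h_i/(4P)$, where $h_i$ is a multiple of $1/P$. So all stored numbers have $\mathrm{poly}(D,b,\Lambda)$ bits.

The responses enter only through $\widehat\mu_h$ and $\widehat c_h$, and polynomially many digits of each $y_i$ give the required accuracy. By Corollary 6, each step takes time $n\,\mathrm{poly}(D,b,\Lambda)$. ∎

### 5.3 Analysis of ScaleDescent

**Theorem 10.** *Let $f$ be $k$-piecewise linear. With probability at least $1-\delta$, the output of* ScaleDescent *satisfies $\mathrm{MSE}(\widehat f)\le d^{O(k)}\Lambda^5\sigma^2/\sqrt n$.*

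We first control the noise. The blocks and tests depend on the responses, but only through a short sequence of discrete decisions.

**Lemma 11.** *With probability at least $1-\delta/2$, the following holds in every step and for every $h\in\mathcal H$, where $\xi=\sigma^2W/\sqrt{|G|}$:*
$$|\mathbb E_G[h\epsilon]|\le\sqrt\xi,\qquad|\mathrm{Cov}_G(h,(f-m)\epsilon)|\le\sqrt{\xi\,\mathbb E_G(f-m)^2},\qquad|\mathrm{Cov}_G(h,\epsilon^2)|\le\xi .$$

*Proof.* Fix the random bits of the algorithm. Its state is then determined by the rules and tests chosen in earlier steps. Each step has at most $9D^2$ outcomes, and there are at most $2\Lambda T$ steps. So the possible executions form a tree that does not depend on the noise. The tree has at most $(9D^2)^{2\Lambda T+2}$ pairs of a node and a test.

For each such pair, $G$, $m$, and $h$ are fixed. The first two quantities are linear in $\boldsymbol\epsilon$. Their coefficient vectors have norms at most $|G|^{-1/2}$ and $2(\mathbb E_G(f-m)^2/|G|)^{1/2}$. The third quantity equals
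$$\mathbb E_G\big[(h-\mathbb E_Gh)(\epsilon^2-\nu^2)\big],$$
and its coefficient vector has norm at most $2|G|^{-1/2}$.

Apply Fact 4 with $t$ a small constant multiple of $W$, and take a union bound. This suffices for large $C_0$, since $\ln(1/\delta)\le\Lambda$. ∎

We measure progress within a phase by the potential
$$\Phi=\sum_{i\in A}\Big(\frac{e_i^2}{2\rho_i^2}+\ln\frac{\rho_i}{\rho_0}+1\Big),\qquad e_i=f(\mathbf x_i)-m_i .$$
Up to an additive constant, this is the negative log-likelihood of the true values $f(\mathbf x_i)$ under the distributions $\mathcal N(m_i,\rho_i^2)$.

For a step with block $G$ and scale $\rho$, write
$$\bar\kappa=\mathbb E_Ge^2/\rho^2,\qquad K=\max(\bar\kappa,1),\qquad\mu_h=\mathbb E_G[he]/\rho,\qquad c_h=\mathrm{Cov}_G(h,e^2)/\rho^2 .$$
Call the step *accurate* if (2) holds and, for all $h\in\mathcal H$,
$$|\widehat\mu_h-\mu_h|\le\frac1{4P},\qquad|\widehat c_h-c_h|\le\frac K{4P}.$$

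**Lemma 12.** *An accurate step decreases $\Phi$ by at least $\eta|G|/4$.*

*Proof.* In a Fit step, $\mu_h\ge1/(4P)$. The change in $\Phi/|G|$ is
$$-\frac{\mu_h}{4P}+\frac{\mathbb E_Gh^2}{32P^2}\le-\frac1{32P^2}\le-\frac\eta4 .$$

In the other two cases, $\mu_h<3/(4P)$ for every $h$. If $\bar\kappa\ge1/2$, this rules out the first alternative of Lemma 8. Hence
$$\bar\kappa\ge\tfrac12\quad\Longrightarrow\quad\max_hc_h\ge\frac{2\bar\kappa}P\ge\frac KP\quad\Longrightarrow\quad\max_h\widehat c_h\ge\frac{3K}{4P}. \tag{7}$$

Let $\lambda=\ln(1+\eta)$, so that $0.9\eta\le\lambda\le\eta$. Suppose that each level in $G$ changes by an integer $J_i$ with $|J_i|\le16P$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the change in $\Phi/|G|$ is at most
$$-\lambda\,\mathbb E_G\big[J\,(e^2/\rho^2-1)\big]+2\lambda^2\,\mathbb E_G\big[J^2e^2/\rho^2\big]. \tag{8}$$

In a Split step, the chosen test has $c_h\ge K/(4P)$. For $\bar\kappa\ge1/2$ this follows from (7). For $\bar\kappa<1/2$ it follows from $K=1$ and $\widehat c_h\ge1/(2P)$. Each $J_i$ is within $1/2$ of $8P(h_i-\mathbb E_Gh)$, so
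$$\mathbb E_G\big[J\,(e^2/\rho^2-1)\big]\ \ge\ 8Pc_h-\frac{\bar\kappa+1}2\ \ge\ K .$$
Thus (8) is at most $-\lambda K+512P^2\lambda^2K\le-\lambda K/2\le-\eta/4$.

In a Shrink step, (7) shows that $\bar\kappa<1/2$. With $J=-1$, the bound (8) is at most $-\lambda/2+\lambda^2\le-\eta/4$. ∎

*Proof of Theorem 10.* With probability at least $1-\delta$, the event of Lemma 11 holds and every call to Tests succeeds. We assume both, and we consider one phase.

*The range of the potential.* By (6), $\rho_0\ge\sigma/n$, so $\ln(B/\rho_0)\le\Lambda-2$. At the start of the phase, $|e_i|\le B\le\rho_i$, and therefore $\Phi\le\Lambda|A|$.

Only positive levels are changed, and by at most $16P$. So $\ln(\rho_i/\rho_0)\ge-16P\eta\ge-1$ at all times. Each summand of $\Phi$ is thus at least $e_i^2/(2\rho_i^2)\ge0$.

*Every step is accurate.* Suppose that $\Phi\le\Lambda|A|$ before a step. Then at most $|A|/4$ points have $\ln(\rho_i/\rho_0)>4\Lambda$. More than half of the points have positive level, so at least $|A|/4$ of them have a level between $1$ and $8\Lambda/\eta$. This gives $|S|\ge\eta|A|/(32\Lambda)$, and by (2),
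$$|G|\ge\beta|A| .$$

Let $a=1/(48P)$. Since $\rho\ge\rho_0$, inequality (6) now gives $\sqrt\xi\le a\rho$. Expand $y-m=e+\epsilon$, apply Lemma 11, and add the evaluation error $a$. We get
$$|\widehat\mu_h-\mu_h|\le2a,\qquad|\widehat c_h-c_h|\le2a\sqrt{\bar\kappa}+a^2+a\le4aK .$$
So the step is accurate. By Lemma 12, it decreases $\Phi$ by at least $\eta\beta|A|/4$. By induction, $\Phi\le\Lambda|A|$ throughout the phase, and the phase ends within $T$ steps.

*The error.* The points output in this phase have $\rho_i\le\rho_0$. Their total squared error is at most
$$2\rho_0^2\,\Phi\ \le\ 2\Lambda\rho_0^2|A|\ =\ O\Big(\Lambda P^2W\sigma^2\sqrt{|A|/\beta}\Big). \tag{9}$$
The size of $A$ at least halves in each phase, so the values $\sqrt{|A|}$ sum to $O(\sqrt n)$. Finally, $W=D^{O(1)}\Lambda^3$ and $1/\beta=D^{O(1)}\Lambda$. Dividing by $n$ proves the theorem. ∎

## 6 A matching computational lower bound

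We use LWE with polynomial parameters and assume only polynomial hardness. Let $q$ be the smallest prime that is at least $N^4$. Let $\chi$ be the distribution $\mathcal N(0,N^2)$, rounded to the nearest integer. For a secret $\mathbf s\sim\chi^N$, an *LWE sample* is a pair $(\mathbf a,v)$, where $\mathbf a$ is uniform in $\mathbb Z_q^N$ and $v=\langle\mathbf a,\mathbf s\rangle+e\bmod q$ with $e\sim\chi$.

**Assumption (LWE).** No randomized $\mathrm{poly}(N)$ time algorithm distinguishes independent LWE samples from independent uniform elements of $\mathbb Z_q^{N+1}$ with constant advantage.

The assumption follows from the worst-case quantum hardness of approximating shortest vector problems in lattices to within polynomial factors [Reg09, ACPS09]. With probability $1-o(1)$ we have $1\le\|\mathbf s\|\le N^2$, and we condition on such a secret from now on. All continuous sampling below is done with polynomially many digits, which changes probabilities by a negligible amount.

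### 6.1 From LWE to a single bump

**Lemma 13.** *There is a number $\alpha\in[1/2,1]$, depending only on $\mathbf s$ and $N$, such that the following holds for large $N$. Given a rational $\tau\ge N$ and $N$ LWE samples, we can efficiently generate a pair $(\mathbf u,L)$ that is within total variation distance $2^{-\Omega(N)}$ of the distribution*
$$\mathbf u\text{ uniform in }[-\tfrac12,\tfrac12)^N,\qquad L\in\{\pm1\},\qquad\mathbb E[L\mid\mathbf u]=\alpha\cos(2\pi\tau\langle\mathbf s,\mathbf u\rangle).$$
*Given uniform samples instead, the same holds with $L$ an independent fair sign.*

*Proof.* Given $(\mathbf a,v)$, draw $\mathbf g\sim\mathcal N(0,N\mathbf I)$ and set $\mathbf a'=(\mathbf a+\mathbf g)/q\bmod1$. Let $L$ be a random sign with mean $\cos(2\pi v/q)$.

Let $\alpha_0=\mathbb E\cos(2\pi e/q)=1-o(1)$. For $\mathbf m\in\mathbb Z^N$ and $j\in\{0,1\}$,
$$\mathbb E\exp\big(2\pi\mathrm i\,(jv/q-\langle\mathbf m,\mathbf a'\rangle)\big)=\alpha_0^j\cdot\mathbf 1[\mathbf m\equiv j\mathbf s\bmod q]\cdot\exp(-2\pi^2N\|\mathbf m\|^2/q^2).$$
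These are the Fourier coefficients of the density of $\mathbf a'$, weighted by $\exp(2\pi\mathrm ijv/q)$. Since $\|\mathbf s\|\le q/2$, the coefficients with $\mathbf m\ne j\mathbf s$ sum to at most
$$\sum_{\mathbf m'\in\mathbb Z^N\setminus\{0\}}\exp(-\pi^2N\|\mathbf m'\|^2/2)\le2^{-N}.$$
So, up to total variation $O(2^{-N})$, the point $\mathbf a'$ is uniform in $[0,1)^N$ and $\mathbb E[L\mid\mathbf a']=\alpha\cos(2\pi\langle\mathbf s,\mathbf a'\rangle)$. Here $\alpha=\alpha_0\exp(-2\pi^2N\|\mathbf s\|^2/q^2)=1-o(1)$.

Let $M=\lceil\tau/2\rceil$, draw $\mathbf t$ uniformly from $\{-M,\dots,M-1\}^N$, and set $\mathbf u=(\mathbf a'+\mathbf t)/\tau$. Then $\mathbf u$ is uniform in $[-M/\tau,M/\tau)^N$. Because $\mathbf s$ is an integer vector, $\tau\langle\mathbf s,\mathbf u\rangle\equiv\langle\mathbf s,\mathbf a'\rangle\pmod1$.

Accept if $\mathbf u\in[-\frac12,\frac12)^N$, and otherwise try the next sample. Each attempt succeeds with probability at least $(1+2/\tau)^{-N}\ge e^{-2}$.

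If $v$ is uniform, then $\mathbb E\cos(2\pi v/q)=0$, and so $L$ is an independent fair sign. ∎

Fix an even constant $r\ge8$. In the rest of this section, implied constants may depend on $r$. Set
$$n=N^{r^2},\qquad\Delta=N^{-r},\qquad R=N^3 .$$
On $[-1,1]$, let $H$ be the $r$-th derivative of $(1-t^2)^{r+2}$, scaled so that $\max|H|=1$. Let $H=0$ elsewhere. Then $H$ is even and Lipschitz, and it is a polynomial of degree $r+4$ on its support. Integration by parts shows that its Fourier transform satisfies
$$|\widehat H(\xi)|=O\big(\min(|\xi|^r,|\xi|^{-2})\big). \tag{10}$$
Our bump is $F(t)=H(t/\Delta)$.

**Lemma 14.** *In time $\mathrm{poly}(N)$, we can generate pairs $(\mathbf u,L)$ as in Lemma 13, but with*
$$\mathbb E[L\mid\mathbf u]=\alpha'F(\langle\mathbf s,\mathbf u\rangle)\pm O(N/n)$$
*in the LWE case, where $\alpha'=\Theta(1)$. Moreover, $\mathbb E|F(\langle\mathbf s,\mathbf u\rangle)|=\Omega(N^{-r-3})$.*

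*Proof.* We always have $|\langle\mathbf s,\mathbf u\rangle|\le R/2$. On that range, $F$ has the Fourier series
$$F(t)=\sum_{j\ge1}b_j\cos(2\pi jt/R),\qquad b_j=\frac{2\Delta}R\,\widehat H(j\Delta/R).$$
By (10), $\sum_j|b_j|=O(1)$. The terms with $j<NR$ contribute $O((N\Delta)^{r+1})=O(N/n)$ to this sum. The terms with $j>nR/\Delta$ contribute $O(1/n)$.

Discard both groups, and let $Z$ be the sum of the remaining $|b_j|$. Since $\max|F|=1$, we have $Z=\Theta(1)$. Choose one of the $\mathrm{poly}(N)$ remaining indices $j$ with probability $|b_j|/Z$. Apply Lemma 13 with $\tau=j/R\ge N$, and multiply $L$ by the sign of $b_j$. The distribution of $\mathbf u$ does not depend on $j$. So the first claim holds with $\alpha'=\alpha/Z$.

For the second claim, note that the density of $\langle\mathbf s,\mathbf u\rangle$ is even and log-concave, and hence nonincreasing on $[0,\infty)$. Also, $\langle\mathbf s,\mathbf u\rangle\bmod1$ is uniform, because $\mathbf s$ is a nonzero integer vector. So $\Pr[|\langle\mathbf s,\mathbf u\rangle|>\Delta]\ge1/2$. It follows that the density is at least $1/(2R)$ on $[-\Delta,\Delta]$, and thus $\mathbb E|F|=\Omega(\Delta/R)$. ∎

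### 6.2 Analysis of the reduction

**Theorem 15.** *Assume LWE, and fix $C,\gamma>0$. No randomized polynomial time estimator satisfies either of the following guarantees, with probability $2/3$, for all designs and all $2$-piecewise linear $f$ with $\max_i|f(\mathbf x_i)|\le1$:*

1. *$\mathrm{MSE}\le d^Cn^{-1/2-\gamma}$, when $y_i=f(\mathbf x_i)+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,1)$;*
2. *$\mathrm{MSE}\le d^Cn^{-\gamma}$, when the $y_i\in\{\pm1\}$ are independent with $\mathbb Ey_i=f(\mathbf x_i)$.*

*Proof.* We turn such an estimator into a distinguisher for LWE. Choose the even constant $r\ge8$ so large that
$$\gamma r^2/2\ \ge\ C(r+5)/2+2r+8. \tag{11}$$

*The design.* Generate $n$ pairs $(\mathbf u_i,L_i)$ by Lemma 14. We analyze their ideal distribution, since the total error is $n2^{-\Omega(N)}=o(1)$.

Round each coordinate of $\mathbf u_i$ to $N$ binary digits to get $\tilde{\mathbf u}_i$. Let $\mathbf x_i$ list all monomials of degree at most $r+4$ in $\tilde{\mathbf u}_i$. Then $d\le N^{r+5}$. Define
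$$g_i=\alpha'F(\langle\mathbf s,\tilde{\mathbf u}_i\rangle).$$
When $\langle\mathbf s,\tilde{\mathbf u}_i\rangle^2\le\Delta^2$, this is a fixed linear function of $\mathbf x_i$. Otherwise it is zero. Since $\langle\mathbf s,\tilde{\mathbf u}_i\rangle^2$ is also linear in $\mathbf x_i$, the function $g$ is $2$-piecewise linear.

In the LWE case, $\tilde g_i=\mathbb E[L_i\mid\mathbf u_i]$ satisfies $|\tilde g_i-g_i|=O(N/n)$. In particular, $|g_i|\le2$.

*The responses in part 1.* Mark each index independently with probability $p=n^{-1/4}$. Let $\varphi$ be the standard normal density, and let
$$\psi(y)=\frac{y}{\ln n}\,\mathbf 1[|y|\le\ln n].$$
For unmarked $i$, draw $y_i$ from $\varphi$. For marked $i$, draw it from the density $\varphi(y)(1+L_i\psi(y))$. This is done by drawing $|y_i|$ and then biasing its sign.

In the LWE case, given $\mathbf u_i$, the response $y_i$ has density $\varphi\cdot(1+p\tilde g_i\psi)$. We compare this with $\mathcal N(f_i,1)$, where $f_i=pg_i/\ln n$. The latter has density $\varphi(y)\exp(f_iy-f_i^2/2)$, and
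$$\int\big(e^{f_iy-f_i^2/2}-1-f_iy\big)^2\varphi(y)\,dy=e^{f_i^2}-1-f_i^2\le f_i^4 .$$
So the two densities, divided by $\varphi$, differ in $L^2(\varphi)$ by at most
$$f_i^2+p\,|\tilde g_i-g_i|+n^{-\omega(1)}=O\Big(\frac1{\sqrt n\,\ln^2n}\Big).$$
The term $n^{-\omega(1)}$ accounts for the truncation in $\psi$.

The first density is at least $\varphi/2$. Hence the squared Hellinger distance between the two is $O(1/(n\ln^4n))$. Summing over $i$ shows that the responses are within total variation $o(1)$ of the model in part 1.

*The responses in part 2.* Mark each index with probability $p=N^{-r-4}$. Let $y_i=L_i$ for marked $i$, and let $y_i$ be a fresh fair sign otherwise. In the LWE case, $y_i$ has conditional mean $p\tilde g_i$. Its squared Hellinger distance from a sign with mean $f_i=pg_i$ is $O(N^2/n^2)$. Again the responses are within total variation $o(1)$ of the stated model.

*The distinguisher.* In either part, run the estimator on the pairs $(\mathbf x_i,y_i)$ and compute
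$$\Sigma=\sum_{i\text{ unmarked}}\mathrm{sign}(\widehat f_i)\,L_i .$$
Answer "LWE" if $\Sigma>n^{3/4}$.

Given the $\mathbf u_i$ and the marks, the unmarked labels are independent of each other and of $\widehat f$. By Hoeffding's inequality, $\Sigma$ is within $n^{2/3}$ of its conditional mean with probability $1-o(1)$. For uniform samples that mean is zero, so we answer "LWE" with probability $o(1)$.

For LWE samples, the estimator meets its guarantee with probability at least $2/3-o(1)$. In both parts, $f$ is a positive multiple of $g$. Let $\widehat g$ be $\widehat f$ divided by that multiple. By Cauchy–Schwarz and (11), in both parts,
$$\frac1n\sum_i|\widehat g_i-g_i|\ \le\ N^{r+4}\,d^{C/2}\,n^{-\gamma/2}\ \le\ N^{-r-4}.$$

With probability $1-o(1)$, two more events hold. First, $\sum_i|g_i|=\Omega(nN^{-r-3})$, by Lemma 14 and Hoeffding's inequality. Second, at most $2nN^{-r-4}$ indices are marked.

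For each $i$ we have $\mathrm{sign}(\widehat g_i)\,g_i\ge|g_i|-2|\widehat g_i-g_i|$. Therefore
$$\Sigma\ \ge\ \Omega(nN^{-r-3})-O(nN^{-r-4})-O(N)-n^{2/3}\ >\ n^{3/4}$$
for large $N$, because $r+3<r^2/4$.

The distinguisher runs in time $\mathrm{poly}(N)$ and has advantage at least $2/3-o(1)$. This contradicts the assumption. ∎

## 7 Obtaining agnostic guarantees

We return to the setting of Section 2.3.

**Theorem 16.** *Let $f$ be arbitrary with $\max_i|f(\mathbf x_i)|\le B$. In time $n\cdot d^{O(k)}\,\mathrm{poly}(b,\Lambda)$, we can compute fitted values that, with probability at least $1-2\delta$, satisfy*
$$\mathrm{MSE}(\widehat f)\le d^{O(k)}\Lambda^5\Big(\frac{\sigma^2}{\sqrt n}+\mathrm{OPT}_k\Big).$$

*Proof.* Write $f=f^*+\zeta$, where $f^*$ attains $\mathrm{OPT}_k$.

Suppose first that we know a number $\Gamma\ge\mathrm{OPT}_k$. Run ScaleDescent, but in addition to (6) require that
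$$\rho_0^2\ge(48P)^2\,\frac{n\Gamma}{\beta|A|}.$$
Repeat the analysis with $e=f^*-m$. Lemma 11 holds for any fixed $f$, and Lemmas 8 and 12 apply to $f^*$. Only the accuracy of the steps needs a new argument.

Let $a=1/(48P)$ as before. Since $|G|\ge\beta|A|$, we have both $\sqrt\xi\le a\rho$ and $(\mathbb E_G\zeta^2)^{1/2}\le a\rho$. Expanding $y-m=e+\zeta+\epsilon$ gives $|\widehat\mu_h-\mu_h|\le3a$. For the covariance, we bound in turn the terms $2e\zeta$, $\zeta^2$, $2(e+\zeta)\epsilon$, $\epsilon^2$, and the evaluation error:
$$|\widehat c_h-c_h|\le4a\sqrt{\bar\kappa}+2a^2+2a(\sqrt{\bar\kappa}+a)+a^2+a\le12aK=\frac K{4P}.$$
So every step is accurate. The error (9) of each phase grows by $O(\Lambda P^2n\Gamma/\beta)$. Summing over the at most $2\Lambda$ phases and adding the error of $f^*$ gives the claimed bound with $\Gamma$ in place of $\mathrm{OPT}_k$.

Since $\mathrm{OPT}_k\le B^2$ is unknown, we try the $O(\Lambda)$ values $\Gamma=2^j\sigma^2/n\le2B^2$ with $j\ge0$. We return the output $\widehat f$ that minimizes $\|\mathbf y-\widehat f\|$.

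One of these values satisfies $\mathrm{OPT}_k\le\Gamma\le2\,\mathrm{OPT}_k+\sigma^2/n$. Let $f^\circ$ be its output, which obeys the claimed bound with probability at least $1-\delta$.

As in Lemma 11, once the random bits are fixed, all possible outputs lie in a fixed set of $e^{O(W)}$ vectors. Apply Fact 4 to all differences of two such vectors. With probability at least $1-\delta$,
$$\|\widehat f-f\|^2\le\|f^\circ-f\|^2+2\langle\boldsymbol\epsilon,\widehat f-f^\circ\rangle\le\|f^\circ-f\|^2+O(\sigma\sqrt W)\,\|\widehat f-f^\circ\| .$$
By the triangle inequality, this gives $\|\widehat f-f\|^2=O(\|f^\circ-f\|^2+\sigma^2W)$, which proves the theorem. ∎

## References

[ACPS09] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

[ADLS16] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Fast algorithms for segmented regression. *ICML*, 2016. arXiv:1607.03990.

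[APS26] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[BBH18] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[BP98] J. Bai and P. Perron. Estimating and testing linear models with multiple structural changes. *Econometrica*, 1998.

[BRS95] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

[BRST21] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

[CG21] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 2021.

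[DKMR22] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[DKT21] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[DLV20] I. Diakonikolas, J. Li, and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086, 2020.

[DTK23] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023. arXiv:2212.03008.

[GHK+23] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

[GKKT17] S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

[GVV22] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*, 2022.

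[JLP+21] C. Jung, C. Lee, M. Pai, A. Roth, and R. Vohra. Moment multicalibration for uncertainty estimation. *COLT*, 2021.

[Kal04] A. Kalai. Learning monotonic linear functions. *COLT*, 2004.

[KCS+22] C. Kang, H. Cho, R. Song, M. Banerjee, E. B. Laber, and M. R. Kosorok. Inference for change-plane regression. arXiv:2206.06140, 2022.

[LLJK21] J. Li, Y. Li, B. Jin, and M. R. Kosorok. Multithreshold change plane model: estimation theory and applications in subgroup identification. *Statistics in Medicine*, 2021.

[LLSS21] S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Factor-driven two-regime regression. *Ann. Statist.*, 2021.

[MM02] Y. Mansour and D. McAllester. Boosting using branching programs. *J. Comput. Syst. Sci.*, 2002.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[SL07] M. H. Seo and O. Linton. A smoothed least squares estimator for threshold regression models. *J. Econometrics*, 2007.

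[Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024. arXiv:2402.15995.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
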